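# Tight Competitive Bounds on Charging Delay under Unknown Monotone Charging Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—A battery-free sensor node wakes up only after a mobile reader has delivered a threshold amount of energy to it. Existing methods for minimizing the resulting delay take the charging model as input. In this paper, we determine the cost of not knowing that model. We consider $N$ nodes at known positions in the plane, and assume that energy accumulates without loss and that power does not increase with distance. The reader is compared with an optimal, fully informed reader, and is given only an arbitrary positive lower bound on the optimal delay. If it hears each wake-up and all nodes obey the same unknown law, we give a randomized strategy whose expected delay, travel time included, is within an absolute constant factor of the optimum. If every node may have its own law, we prove that the best ratio is $\Theta(\log N)$. If wake-ups are not heard, the two ratios become $\Theta(\sqrt N)$ and $\Theta(N)$. When travel time is ignored, wake-ups are heard and there are at most $m$ distinct laws, the best ratio is $\Theta(\min\{m,\log N\})$.**

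## I. INTRODUCTION

An RFID-based sensor node cannot sense or communicate until its capacitor has been charged above a threshold. Fu, Cheng, Gu, Chen and He [1] identified this *charging delay* as a basic cost of wireless rechargeable sensor networks. They asked how a reader should move so that all nodes wake up as early as possible. Counting only the time spent at stops, they formulated the question as a linear program and approximated it by discretization.

Although [1] uses the Friis-type model of [2], it stresses that its design applies whenever power decreases with distance. The model must still be known, since it supplies every coefficient of the linear program. Later work that accounts for travel also starts from a known model [3]–[5]. Yet the model depends on the site and on the antennas and capacitors of the nodes. Measuring it requires charging the nodes, which is the very task to be planned.

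In this paper, we ask whether monotonicity alone is enough. Our reader knows where the nodes are, but knows neither their received powers nor their thresholds. It observes one event per node, namely the moment at which that node wakes up. Table I gives the best possible ratio between its expected delay and the delay of an optimal reader that knows everything.

**Table I. Optimal competitive ratios for $N$ nodes in the plane, with or without travel time**

| | One common law | Arbitrary laws |
|---|---|---|
| Wake-ups heard | $\Theta(1)$ | $\Theta(\log N)$ |
| Wake-ups not heard | $\Theta(\sqrt N)$ | $\Theta(N)$ |

Our contributions are the following.

- For a common unknown law, we give a randomized strategy with constant competitive ratio when travel time counts (Theorem 2). This is our main result. The strategy never estimates the law. It follows a visiting order that is efficient at whatever spatial resolution the law turns out to require.
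- For arbitrary unknown laws, we give a deterministic strategy with ratio $O(\log N)$, again counting travel (Theorem 3). No randomized strategy has a better order of growth (Theorem 5).
- In the travel-free setting of [1], we show that repeatedly waiting at any sleeping node until it wakes has ratio at most $10$ for a common law. With $m$ laws, the optimal ratio is $\Theta(\min\{m,\log N\})$ (Theorems 1 and 5).
- We determine the optimal ratios of schedules fixed in advance (Theorems 4 and 6), which shows that the wake-up signal cannot be dispensed with.

Section II gives the model and a geometric lemma. Section III presents the strategies, and Section IV evaluates them against lower bounds. Section V reviews related work and Section VI concludes. The proof of Theorem 2 is in the Appendix.

## II. PRELIMINARIES

### A. Energy Charging Model

Let $W\subset\mathbb R^2$ be a set of $N\ge2$ nodes. The *law* of node $w$ is a nonincreasing function $f_w:[0,\infty)\to[0,\infty)$. It gives the received power at each distance, divided by the node's threshold. The model of [1] is $f_w(s)=\alpha/(\delta(s+\beta)^2)$. We assume no continuity and no rate of decay.

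The reader follows a trajectory $\gamma$ that starts at a depot $o$. Node $w$ is *awake* at time $t$ if

$$\int_0^t f_w(|\gamma(t')-w|)\,dt'\ge1,$$

and *asleep* otherwise. The *occupation measure* of a trajectory assigns to each region the time spent in it.

We consider two settings. With *free travel*, as in [1], the reader changes position instantly. With *bounded speed*, we choose the unit of length so that the maximum speed is $1$. The reader charges while it moves.

### B. A Covering Lemma

We write $B(x,s)$ for the closed disk with center $x$ and radius $s\ge0$. The following is a finite form of Besicovitch's covering theorem [6]; see also [7].

*Lemma 1:* (a) If points $p_1,\dots,p_k$ and $z$ satisfy $|p_i-p_j|>\max\{|p_i-z|,|p_j-z|\}$ for all $i\ne j$, then $k\le5$.

(b) Given a disk $B(w,s_w)$ for each $w$ in a finite set $S$, some subfamily covers $S$ and covers no point of the plane more than five times.

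*Proof:* (a) If $k\ge2$, no $p_i$ equals $z$. The side $p_ip_j$ is strictly the longest in the triangle $p_izp_j$, so the angle at $z$ exceeds $60^\circ$. At most five directions are pairwise more than $60^\circ$ apart.

(b) Scan the disks by nonincreasing radius, and keep a disk if its center is not yet covered. The distance between two kept centers exceeds both radii. Apply (a) to the centers of the kept disks that contain a given point $z$. ■

## III. MAIN DESIGN

### A. Problem Formulation

The *delay* of a trajectory is the time at which the last node wakes. Let $\mathrm{OPT}$ be the infimum of the delay over all trajectories. We assume that it is finite.

A *strategy* knows $W$, $o$ and a number $\tau$ with $0<\tau\le\mathrm{OPT}$. This number only sets an initial time scale, and none of our ratios depends on it. The strategy does not know the laws, nor which nodes share a law. Unless stated otherwise, it is told when each node wakes, wherever the reader is at that moment.

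A strategy is *$c$-competitive* if its expected delay is at most $c\cdot\mathrm{OPT}$ on every instance. The laws are fixed before any random choices are made. All constants hidden in $O(\cdot)$ are absolute.

### B. Comparing with an Unknown Optimum

Whenever $T>\mathrm{OPT}$, we fix a *reference trajectory* of duration $T$ that wakes all nodes. It is used only in the analysis. Let $\nu$ be its occupation measure, let $\Gamma$ be the closure of its image, and put

$$d(w)=\operatorname{dist}(w,\Gamma).$$

With bounded speed, $\Gamma$ is a curve of length at most $T$ that contains $o$. Throughout this subsection, $T>\mathrm{OPT}$.

*Lemma 2:* Suppose that $w$ is asleep after a part of a trajectory with occupation measure $\mu$. Then $w$ has a *witness disk*, that is, a disk $B=B(w,s)$ with $\mu(B)<\nu(B)$. Its radius satisfies $s\ge d(w)$.

*Proof:* Suppose that $\mu$ is at least $\nu$ on every closed disk centered at $w$. By taking increasing unions, the same holds for open disks and for the whole plane. Every nonempty set $\{z:f_w(|z-w|)>a\}$ has one of these forms. Integrating over $a>0$ gives

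$$\int f_w(|z-w|)\,d\mu(z)\ge\int f_w(|z-w|)\,d\nu(z)\ge1,$$

a contradiction. Finally, $\nu(B)>0$ implies $s\ge d(w)$. ■

For nodes with the same law we have a stronger tool. It adapts the weak maximum principle of potential theory [8] to a kernel truncated at the distance from $\Gamma$.

*Lemma 3:* Let $\lambda_x\ge0$ be weights, with sum $\Lambda$, on nodes that all have law $f$. Put

$$k(x,y)=f(\max\{|x-y|,d(x),d(y)\}),\qquad I(\lambda)=\sum_{x,y}\lambda_x\lambda_y\,k(x,y).$$

Then $\Lambda^2\le5T\,I(\lambda)$.

*Proof:* Assume $\Lambda>0$. The reference trajectory wakes $x$, so $k(x,x)>0$. Hence $2\sum_x\sigma_x-I(\sigma)$ attains a maximum over $\sigma\ge0$. At a maximizer,

$$\sum_y k(x,y)\sigma_y=1\quad\text{whenever }\sigma_x>0. \tag{1}$$

The maximum therefore equals $\sum_x\sigma_x$. Comparison with the weights $(\Lambda/I(\lambda))\lambda$ gives $\sum_x\sigma_x\ge\Lambda^2/I(\lambda)$.

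Fix $z\in\Gamma$. From the support of $\sigma$, repeatedly select the remaining node $x$ nearest to $z$, and remove every remaining $y$ with $|x-y|\le|y-z|$. This removes $x$ itself. By Lemma 1(a), at most five nodes are selected.

If $x$ removes $y$, then $|x-y|$, $d(x)$ and $d(y)$ are all at most $|y-z|$. Thus $f(|y-z|)\le k(x,y)$, and (1) yields

$$\sum_y\sigma_yf(|y-z|)\le5.$$

Integrate with respect to $\nu$. Every node receives at least one unit from the reference trajectory, so $\sum_y\sigma_y\le5T$. ■

*Lemma 4:* For each law $f$, any trajectory spends at most $10T$ time at the positions of sleeping nodes with law $f$.

*Proof:* Let $A$ be the set of these times up to any finite horizon, and let $\lambda_x$ be the part spent at $x$. For $t\in A$ the node $\gamma(t)$ is asleep, so

$$\int_{A\cap[0,t]}f(|\gamma(t')-\gamma(t)|)\,dt'<1.$$

Integrate over $t\in A$. By symmetry and $k(x,y)\le f(|x-y|)$, we obtain $I(\lambda)\le2\Lambda$. Lemma 3 gives $\Lambda\le10T$. ■

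### C. Charging with Free Travel

The simplest strategy picks any sleeping node, waits there until it wakes, and repeats. It makes at most $N$ stops.

A second strategy is *round robin*. In each round it goes through the sleeping nodes and waits $q=\tau/N$ at each, leaving early if the node wakes.

*Theorem 1:* With free travel and at most $m$ distinct laws, both strategies are $10m$-competitive. Round robin is also $(6+5\ln N)$-competitive for arbitrary laws.

*Proof:* The first claim follows from Lemma 4 by letting $T$ decrease to $\mathrm{OPT}$.

For the second, let $S_j$ be the set of nodes asleep after $j$ rounds. The reader has spent time $jq$ at each of them. Cover $S_j$ by witness disks using Lemma 1(b). Then

$$jq\,|S_j|\le\sum_B\mu(B)\le\sum_B\nu(B)\le5T. \tag{2}$$

Thus $|S_j|\ge i$ for at most $5T/(qi)$ indices $j\ge1$. The delay is at most

$$q\sum_{j\ge0}|S_j|\le\tau+5T\sum_{i=1}^N\frac1i.$$

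Again let $T$ decrease to $\mathrm{OPT}$. ■

### D. Bounding the Search Space

With bounded speed, going to a sleeping node may take far longer than $\mathrm{OPT}$. We therefore work in *phases* with budgets $T=\tau,2\tau,4\tau,\dots$. Each phase begins and ends at $o$.

*Lemma 5:* Let $T^*\ge\tau$. Suppose that a phase with budget $T$ always lasts at most $gT$. Suppose also that, if $T>T^*$, it wakes all remaining nodes with probability at least $3/4$, whatever happened before. Then the expected delay is at most $6gT^*$.

*Proof:* Let $T_1\le2T^*$ be the first budget above $T^*$. The earlier phases last at most $gT_1$ in total. The others contribute at most $\sum_{j\ge0}4^{-j}g2^jT_1=2gT_1$ in expectation. ■

Every bounded-speed phase opens with a *hexagon tour*. The reader visits the vertices of a regular hexagon with center $o$ and radius $2T$, waits $T$ at each, and returns to $o$. This takes time $20T$.

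*Lemma 6:* If $T>\mathrm{OPT}$, every node outside $B(o,3T)$ is awake after the hexagon tour.

*Proof:* Let $D=|w-o|>3T$. Seen from $o$, some vertex $y$ is within $30^\circ$ of $w$. Hence

$$|w-y|^2\le D^2-2\sqrt3\,DT+4T^2\le(D-T)^2.$$

The reference trajectory stays at distance at least $D-T$ from $w$. Thus $Tf_w(|w-y|)\ge Tf_w(D-T)\ge1$. ■

In the rest of this section, $S$ denotes the set of sleeping nodes in $B(o,3T)$. If $S$ is empty, the reader returns to $o$ and the phase ends.

### E. Visiting Order Design for a Common Law

Lemma 4 bounds the waiting time, so the remaining difficulty is travel. One law may require visiting every node in a sparse area, while a single stop serves a dense area. We need an order that remains short when nodes are skipped at an unknown resolution that varies from place to place. The construction uses Arora's idea of patching a tour along a random dissection [9].

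*1) Random squares:* Let $h=T/N$ and $\ell_j=2^jh$. The level-$0$ lines divide the plane into half-open squares of side $h$ centered at the points of $h\mathbb Z^2$. For $j=1,\dots,\lceil\log_2N\rceil$, obtain the level-$j$ lines by keeping every second vertical line and every second horizontal line of level $j-1$. Choose the two parities by fresh fair coins. The resulting level-$j$ squares have side $\ell_j$.

*2) Initial cycle:* Let $\hat w$ be the center of the level-$0$ square containing $w$. Compute a minimum spanning tree $M$ of $S$, and replace each edge $uv$ by a shortest lattice path from $\hat u$ to $\hat v$. Walking around the tree gives a cyclic sequence of *visits* to lattice points. Consecutive visits are joined by *original steps* of length $h$. Attach each node $w\in S$ to one visit of $\hat w$.

*3) Patching:* Process the levels in increasing order, starting with level $0$. Suppose that three or more original steps join the same two level-$j$ squares. Two of them, $a\to a'$ and $b\to b'$, then have the same direction along the cycle. Choose such a pair by a fixed rule, replace it by the steps $ab$ and $a'b'$, and reverse the part of the cycle between them. The result is again a single cycle.

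We call the new steps *patches of level $j$*. Each lies inside one level-$j$ square. Repeat until no two level-$j$ squares are joined by more than two original steps.

*4) Charging:* Cut the final cycle anywhere, and list the nodes in the order of their visits. The reader repeatedly moves straight to the first sleeping node in the list and waits until that node is awake. If this has not finished after time $C_1T$, where $C_1$ is an absolute constant, the reader gives up. In either case it returns to $o$.

The initial cycle has $O(N^2)$ steps and every exchange deletes two original steps. The list is therefore computed in polynomial time.

Say that a square *cuts* a step if it contains exactly one end of that step.

*Lemma 7:* From the moment level $j$ has been processed, every level-$j$ square cuts at most eight steps.

*Proof:* At that moment every patch lies inside a level-$j$ square. A square therefore cuts only original steps, at most two toward each of its four neighbors.

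Consider a later exchange and a level-$j$ square $R$. Each deleted step joins two different squares of a higher level. So the number of deleted steps cut by $R$ equals the number of the four ends that lie in $R$. The new steps have the same four ends, and hence the count cannot increase. ■

*Theorem 2:* With bounded speed and one common unknown law, this strategy is $O(1)$-competitive.

The proof is given in the Appendix.

### F. Refinement Design for Arbitrary Laws

When laws differ, the waking of one node says nothing about its neighbors. We first reduce the sleeping nodes to a set that has a short tour, and then reduce their number. After the hexagon tour, a phase consists of two kinds of rounds. The set $S$ is updated before each round.

*1) Refinement rounds:* Take $r=3T,3T/2,3T/4,\dots$, ending with the first value at most $T/N$. Choose a maximal set $X\subseteq S\cup\{o\}$ that contains $o$ and whose points are pairwise more than $r$ apart. Wait $T$ at $o$, and then walk around a minimum spanning tree $G$ of $X$.

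*2) Halving rounds:* Repeat the following $\lfloor\log_2N\rfloor+1$ times. Walk around a minimum spanning tree of $S\cup\{o\}$, and wait $10T/|S|$ at each node of $S$.

If a computed tree is longer than $C_2T$, where $C_2$ is an absolute constant, the phase is abandoned. Every phase therefore lasts $O(T\log N)$.

The bound in the next lemma does not depend on the length of $G$, so losses do not accumulate from round to round.

*Lemma 8:* Let $T>\mathrm{OPT}$. After a refinement round with radius $r$, some closed walk through $o$ of length at most $138T$ passes within $2r$ of every sleeping node.

*Proof:* The occupation measure $\mu$ of the round dominates the length measure on $G$ and has mass at least $T$ at $o$. Every sleeping node is within $r$ of $G$.

Let $F$ be the set of nodes that are still asleep and have $d(w)>2r$. Each $w\in F$ has a witness disk $B=B(w,s)$ with $s>2r$. Since $\mu(B)<\nu(B)\le T$, we have $o\notin B$. The tree $G$ connects $o$ to a point within $r$ of $w$, so

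$$s/2\le s-r\le\operatorname{length}(G\cap B)<\nu(B).$$

Cover $F$ by such disks using Lemma 1(b). Over the chosen disks, the lengths of $G\cap B$ sum to at most $5T$, and the radii sum to at most $10T$. Put

$$H=\Gamma\cup\bigcup_B\big(\partial B\cup(G\cap B)\big).$$

Both $\Gamma$ and $G$ are connected, meet $B$, and contain the point $o$ outside $B$. Hence $\Gamma$ and every component of $G\cap B$ meet $\partial B$. So $H$ is a connected finite union of curves, of total length at most $(1+20\pi+5)T<69T$. Doubling these curves gives a closed walk that covers $H$.

A node $w\in F$ lies in a chosen disk $B$ and is within $r$ of some point $p\in G$. Either $p\in B$ or the segment $wp$ meets $\partial B$. In both cases $w$ is within $r$ of $H$. All other sleeping nodes are within $2r$ of $\Gamma$. ■

*Theorem 3:* With bounded speed and arbitrary unknown laws, this deterministic strategy is $O(\log N)$-competitive.

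*Proof:* Let $T>\mathrm{OPT}$. We first check that the phase is not abandoned. Its first tree is the single point $o$.

Suppose that a round with radius $r$ has been completed, and let $Z$ be the walk from Lemma 8. A set $X$ of points within $2r$ of $Z$ has a spanning tree of length at most

$$138T+4r|X|, \tag{3}$$

obtained by joining them in the order of their nearest points along $Z$.

In the next refinement round, the points of $X$ are more than $r/2$ apart. Mark $Z$ at intervals of length $r$. Every point of $X$ is within $3r$ of a mark. By comparing areas, a disk of radius $3r$ contains at most $169$ points of $X$. Thus $r|X|\le169(138T+r)=O(T)$.

For the halving rounds, apply (3) with $r\le T/N$ and $|X|\le N+1$. In both cases (3) is $O(T)$, which determines $C_2$.

If $S'$ is the set of nodes that sleep through a halving round, the argument for (2) gives $(10T/|S|)\,|S'|\le5T$. Hence $|S'|\le|S|/2$, and the phase wakes every node. Lemma 5 completes the proof. ■

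### G. Putting the Designs Together

The reader need not know whether the law is common. With free travel, round robin already has both guarantees.

With bounded speed, run a phase of Section III-E with budget $T$, followed by a phase of Section III-F with budget $T/\lceil\log_2N\rceil$. The pair lasts $O(T)$. It always succeeds when $T>\lceil\log_2N\rceil\,\mathrm{OPT}$. For a common law, it succeeds with probability at least $3/4$ as soon as $T>\mathrm{OPT}$. By Lemma 5, this one strategy attains both entries in the first row of Table I.

## IV. EVALUATION

We evaluate the designs analytically, against the best possible strategies with and without wake-up signals. Every result in this section holds both with free travel and with bounded speed. In each lower bound, all instances have the same node positions and are given the same $\tau$.

### A. Baseline Setup

Our baseline is a *fixed schedule*. This is a possibly random trajectory that does not depend on wake-ups. Its delay is still the time at which the last node wakes.

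*Theorem 4:* There are deterministic fixed schedules with ratio $O(\sqrt N)$ for a common law and with ratio $O(N)$ for arbitrary laws.

*Proof:* We use phases and Lemma 5. With bounded speed, make the hexagon tour and put $V=W\cap B(o,3T)$. Sweeping this disk in $\lceil\sqrt N\rceil$ strips visits $V$ with travel $O(T\sqrt N)$. With free travel, put $V=W$.

Let $T>\mathrm{OPT}$. Since $Tf_w(0)\ge1$, waiting $T$ at every node of $V$ suffices. This proves the second claim.

For a common law $f$, put $K=\lceil\sqrt N\rceil$. If $|V|\le K$, use the same schedule. Otherwise choose $p_1,\dots,p_K\in V$ by farthest-first traversal [10], so that each is a node farthest from those already chosen. Let $r$ be the largest distance from a node of $V$ to the chosen set. The chosen nodes are pairwise at least $r$ apart.

By Lemma 1(a), any point is at distance less than $r$ from at most five chosen nodes. Summing their energies under the reference trajectory gives

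$$K\le T\big(5f(0)+Kf(r)\big).$$

Now wait $T$ at each $p_i$, and a further $5T/K$ at every node of $V$. Each node of $V$ receives at least $Tf(r)+5Tf(0)/K\ge1$. The phase lasts $O(T\sqrt N)$. ■

### B. Impact of the Number of Laws

*Theorem 5:* Let $n=\min\{m-1,\lfloor\log_2N\rfloor\}$. On networks with $N$ nodes and at most $m$ laws, every randomized strategy has ratio at least $0.9\,(1+n/2)$, even if it hears all wake-ups.

*Proof:* All nodes lie on a line, with the depot at $0$. For a binary string $a$, put $c(a)=\sum_ia_i10^{-i}$. Label the nodes by strings of length $n$, using every string. Place the nodes with label $a$ in $[c(a),c(a)+10^{-n-1}]$. If a label has a prefix $b$ of length $j$, its nodes lie in $[c(b),c(b)+10^{-j}/9]$.

Choose a string $x$ of length $n$ uniformly at random. A node whose label shares exactly $j$ leading digits with $x$ gets the law $\mathbf 1[s\le10^{-j}/9]$. There are $n+1$ laws. Waiting one time unit at $c(x)$ wakes every node, so $\mathrm{OPT}\le10/9$.

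Let $U_j=B(c(x_1\cdots x_j),10^{-j}/4)$ for $0\le j\le n$. A node that shares at least $j$ leading digits with $x$ receives power only from within $U_j$. Given $x_1,\dots,x_j$, the two possibilities for $U_{j+1}$ are disjoint subsets of $U_j$.

We may assume that the expected delay is finite. Let $t_j$ be the first time at which the reader has spent one unit in $U_j$. Before $t_j$, no node sharing $j$ or more leading digits with $x$ wakes, and the laws of the other nodes depend only on $x_1,\dots,x_j$. So the trajectory before $t_j$ is independent of $x_{j+1}$.

The expected time spent in $U_{j+1}$ before $t_j$ is therefore at most $1/2$. This gives $\mathbb E[t_{j+1}-t_j]\ge1/2$. Since $t_0\ge1$ and the delay is at least $t_n$, the expected delay is at least $1+n/2$ for some $x$. ■

### C. Impact of Wake-Up Signals

*Theorem 6:* Every randomized fixed schedule has ratio $\Omega(\sqrt N)$ for a common law, and ratio $\Omega(N)$ if two laws are allowed.

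*Proof:* Let $K=\lfloor\sqrt N\rfloor$. Divide the nodes into $K$ groups, each with between $K$ and $3K$ nodes. Put $c_k=10^{-k}$ and $s_k=\varepsilon(10K)^k$, where $\varepsilon>0$ is so small that $s_{K+1}\le10^{-K-1}$.

Place group $k$ on a line, starting at $c_k$ and with spacing $s_k$. Its width is less than $0.3\,s_{k+1}$. The depot is at $0$. Choose $k\in\{1,\dots,K\}$ uniformly, and give all nodes the law

$$f^{(k)}(s)=\mathbf 1[s\le0.2\,c_k]+K\cdot\mathbf 1[s\le s_k/3].$$

An informed reader waits one unit at $0$, which wakes all groups $l>k$. It waits one unit at $c_k$, which wakes group $k$. For each $l<k$ it waits $1/K$ at $c_l$, which wakes group $l$. Hence $\mathrm{OPT}\le4$.

The disks $U_k=B(c_k,0.3\,c_k)$ are pairwise disjoint. Under $f^{(k)}$, group $k$ receives power only from within $U_k$. Moreover, the disks $B(w,s_k/3)$ around its nodes are disjoint.

Let $\mu$ be the occupation measure of the schedule up to time $t$. It does not depend on $k$. A uniformly chosen node of group $k$ has received on average at most $\mu(U_k)+K\mu(U_k)/K$. Averaged over $k$, this is at most $2t/K$. At $t=K/4$ that node is asleep with probability at least $1/2$. So the expected delay is at least $K/8$ for some $k$.

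For the second claim, place the nodes in $B(o,1)$, pairwise more than $2\varepsilon$ apart. Give one uniformly chosen node the law $\mathbf 1[s\le\varepsilon]$, and all others the constant law $1$. Then $\mathrm{OPT}\le2$. At time $N/2$ the chosen node has expected energy at most $1/2$, so the expected delay is at least $N/4$. ■

### D. System Insights

The wake-up signal is not used to learn the law. It keeps the reader near nodes that still need energy, and Lemma 3 turns the time spent there into a lower bound on $\mathrm{OPT}$.

For this reason Theorem 2 tolerates fading. Its proof uses only that a node is awake once its energy under $f$ reaches one. Suppose that the true normalized power lies between $f$ and $\kappa f$, and otherwise varies arbitrarily with node, direction and time. Any trajectory that wakes all nodes, slowed down by the factor $\kappa$, also wakes them under $f$. The same strategy is therefore $O(\kappa)$-competitive.

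## V. RELATED WORK

The related work falls into three groups: charger planning, scheduling with unknown demands, and geometric tours.

In charger planning, the closest work is [1]. When the law is known and travel is free, its linear program comes arbitrarily close to the optimum, which we do not claim for our strategies. *Xu et al.* [3] study cumulative charging under a speed limit, and *Hu et al.* [4] solve its one-dimensional case optimally. Both assume a known path-loss formula. The authors of [5] study the longest delay among several chargers, also with a known model. *Flocchini et al.* [11] consider on-line recharging with the aim of maintaining coverage. We know of no earlier competitive guarantee on charging delay under an unknown monotone law.

Round robin and halving arguments are standard in nonclairvoyant scheduling [12], [13]. *Im et al.* [14] treat jobs of unknown size whose processing rates lie in a polytope. There the polytope is known and changing the rates is free. In our problem the rates are also unknown, and changing them requires travel.

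For tours, *Dumitrescu and Tóth* [15] give a constant-factor approximation for visiting disks of known radii. *Platzman and Bartholdi* [16] give a single order that is within a logarithmic factor of optimal on every subset of points, and no fixed order achieves a constant factor on all subsets [17]. We avoid this obstacle because Lemma 9 below pays for travel at small scales. Our patching follows [9], but its cost must be bounded against an unknown curve that can be much shorter than the tour being patched. The comparison of energies through grid cells in Lemma 9 is a known device from potential theory [18].

## VI. CONCLUSION

We studied a reader that must wake a planar network while knowing only that power does not increase with distance. If it hears wake-ups, its ignorance costs a constant factor for a common law and a logarithmic factor for arbitrary laws, with or without travel time. Without wake-up signals the cost is polynomial. All four bounds are tight up to constant factors.

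The constant in Theorem 2 is large, and we have not optimized it. We leave open whether that theorem has a deterministic version, and whether the ratio $O(m)$ for $m$ laws extends to bounded speed.

## APPENDIX

We prove Theorem 2. All nodes have law $f$. Fix a phase with $T>\mathrm{OPT}$, and condition on everything up to the end of its hexagon tour. Let $S\subseteq B(o,3T)$ be the set of nodes asleep at that moment, and assume that it is nonempty.

We will cover $S$ by squares whose sizes reflect the distance to $\Gamma$. Travel inside these squares is bounded by an energy argument. Travel between them is bounded by an analysis of the patching.

### A. Time Spent Near Sleeping Nodes

*Lemma 9:* Consider finitely many disjoint squares. Suppose that each square $Q$ has an associated node $x_Q$, with $r_Q=d(x_Q)>0$, such that

$$\operatorname{diam}Q\le r_Q/4\qquad\text{and}\qquad Q\subseteq B(x_Q,31r_Q).$$

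Then any trajectory spends $O(T)$ time in total inside squares of the family that currently contain a sleeping node.

*Proof:* Up to any finite horizon, let $t_Q$ be the time spent in $Q$ while $Q$ contains a sleeping node. Put $\Lambda=\sum_Qt_Q$ and

$$\Delta(Q,Q')=\operatorname{diam}(Q\cup Q'),\qquad D(Q,Q')=\max\{|x_Q-x_{Q'}|,r_Q,r_{Q'}\}.$$

A reader in $Q'$ gives every node of $Q$ power at least $f(\Delta(Q,Q'))$. As in Lemma 4,

$$\sum_{Q,Q'}t_Qt_{Q'}f(\Delta(Q,Q'))\le2\Lambda. \tag{4}$$

We claim that, with $C=505^2$, for every $R>0$,

$$\sum_{D(Q,Q')\le R}t_Qt_{Q'}\ \le\ C\sum_{\Delta(Q,Q')\le R}t_Qt_{Q'}. \tag{5}$$

Take a grid with cells of side $R/4$. Group the squares with $r_Q\le R$ by the cell that contains their center, and let $\theta_g$ be the sum of $t_Q$ over group $g$. Two squares in the same group have $\Delta\le(\sqrt2+1)R/4\le R$. So the sum on the right of (5) is at least $\sum_g\theta_g^2$.

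If $D(Q,Q')\le R$, the centers of $Q$ and $Q'$ are at most $63R$ apart. Their cell indices then differ by at most $252$ in each coordinate. Since $\theta_g\theta_{g'}\le(\theta_g^2+\theta_{g'}^2)/2$, the left side of (5) is at most $C\sum_g\theta_g^2$. This proves (5).

For $a>0$, apply (5) with $R$ equal to the largest value of $D$ that satisfies $f(D)>a$, if there is one. Monotonicity of $f$ gives

$$\sum_{f(D)>a}t_Qt_{Q'}\le C\sum_{f(\Delta)>a}t_Qt_{Q'}.$$

Integrating over $a$ and using (4), we get $\sum t_Qt_{Q'}f(D(Q,Q'))\le2C\Lambda$. The left side is $I(\lambda)$ for the weights obtained by placing $t_Q$ at $x_Q$. Lemma 3 yields $\Lambda\le10CT$. ■

### B. Clusters and Blocks

Partition $S$ into *clusters* as follows. Take an unassigned node $x_k$ with the largest value $r_k=d(x_k)$, and assign to cluster $k$ all unassigned nodes in $B(x_k,4r_k)$. Repeat until all nodes are assigned. For a node $w$ of cluster $k$, write $r(w)=r_k$. Note that $d(w)\le r(w)\le3T$.

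The disks $B(x_k,2r_k)$ are disjoint, and $\Gamma$ meets each $B(x_k,r_k)$. If there are two or more clusters, $\Gamma$ therefore has length at least $r_k$ in each $B(x_k,2r_k)$. If there is only one, then $r_1\le3T$. In either case,

$$\sum_kr_k\le3T. \tag{6}$$

Call an edge $uv$ of the tree $M$ *long* if $|u-v|>24\max\{r(u),r(v)\}$.

*Lemma 10:* The long edges have total length at most $73T$.

*Proof:* Cluster $k$ has diameter at most $8r_k$, so a long edge has at most one end in it.

Suppose that thirteen long edges leave cluster $k$. Then two of them, $uv$ and $u'v'$ with $u,u'$ in the cluster, have directions less than $\pi/6$ apart. Let their lengths be $L\ge L'>24r_k$, respectively. Then $|u-u'|\le8r_k<L$ and

$$|v-v'|\le8r_k+(L-L')+\frac{\pi}{6}L'<L.$$

Deleting $uv$ from $M$ leaves $u'$ and $v'$ in the same component. So one of $uu'$ and $vv'$ reconnects the tree more cheaply, a contradiction. Hence at most twelve long edges leave each cluster.

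Join the ends of all long edges by a path, in the order of their nearest points along $\Gamma$. By (6), this path has length at most $T+2\cdot12\sum_kr_k\le73T$. Replacing the long edges by the path keeps the graph connected. The claim follows from the minimality of $M$. ■

Call cluster $k$ *large* if $r_k\ge8h$. For a large cluster, let $j_k$ be the level with $r_k/16<\ell_{j_k}\le r_k/8$. This level exists because $h\le r_k/8<T$.

For each lattice point $p$ on the cycle, let $j(p)$ be the largest $j_k$ over the large clusters with $|p-x_k|\le30r_k$. If there is no such cluster, call $p$ *bare* and put $j(p)=0$. The number $j(p)$ does not depend on the coins.

Let $Q(p)$ be the level-$j(p)$ square containing $p$, and let $\mathcal Q$ be the set of these squares. Its maximal members are called *blocks*. The blocks are disjoint, and they contain all visits and all nodes of $S$. We write $\ell(Q)$ for the side of $Q$.

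*Lemma 11:* For every outcome of the coins, $\sum_{Q\in\mathcal Q}\ell(Q)=O(T)$.

*Proof:* For a large cluster $k$, only $O(1)$ squares of level $j_k$ meet $B(x_k,30r_k)$. By (6), the points that are not bare contribute $O(T)$.

Each bare point contributes $h$. The lattice path of an edge $uv$ has at most $\sqrt2|u-v|/h+3$ points. By Lemma 10 and $Nh=T$, the paths of long edges contribute $O(T)$.

Now suppose that $uv$ is not long, that $r(u)\ge r(v)$, and that $u$ is in cluster $k$. Its lattice path stays within $28r_k+h$ of $x_k$. If the cluster is large, the path has no bare point. Otherwise $|u-v|<192h$, and the path has $O(1)$ points. These edges contribute $O(Nh)=O(T)$. If $M$ has no edge, there is at most one bare point. ■

### C. Steps Between Blocks

A step of the final cycle is *outer* if its ends lie in different blocks.

*Lemma 12:* The expected total length of the outer steps is $O(T)$.

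*Proof:* By Lemma 7, each block cuts at most eight steps. So the outer original steps have total length at most $8\sum_{Q\in\mathcal Q}\ell(Q)=O(T)$.

Consider an outer patch $ab$ of level $j$. Then $j>j(a)$, since otherwise both of its ends would lie in $Q(a)$. The patch was created when an original step $e$ with end $a$ was deleted. Charge its length, which is at most $\sqrt2\,\ell_j$, to the pair $(e,a)$. Each pair is charged at most once.

Fix an original step $e$. It crosses exactly one level-$0$ line. Let $E_j(e)$ be the event that this line is a level-$j$ line and that $e$ is still present after level $j$ has been processed. Put $p_j=\Pr[E_j(e)]$, and let $q_j$ be the probability that $e$ is deleted at level $j$.

Given the coins of the lower levels, each line of level $j-1$ is kept with probability $1/2$. Only steps that cross a level-$j$ line can be deleted at level $j$. Hence, for $j\ge1$,

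$$p_j+q_j=p_{j-1}/2.$$

Since $\ell_j=2\ell_{j-1}$, for every $i$ we obtain the telescoping sum

$$\sum_{j>i}\ell_jq_j=\sum_{j>i}(\ell_{j-1}p_{j-1}-\ell_jp_j)\le\ell_ip_i.$$

Take $i=j(a)$ and sum over all pairs. The expected total charge is at most

$$\sqrt2\ \mathbb E\sum_{(e,a)}\ell_{j(a)}\,\mathbf 1\big[E_{j(a)}(e)\big].$$

When $E_{j(a)}(e)$ occurs, $e$ is one of the at most eight steps cut by $Q(a)$ just after level $j(a)$ has been processed, and $a$ is its end in $Q(a)$. The sum inside the expectation is therefore at most $8\sum_{Q\in\mathcal Q}\ell(Q)$. This is $O(T)$ by Lemma 11. ■

### D. Competitive Ratio Proof

*Proof of Theorem 2:* Run step 4 of Section III-E without its time limit. By Lemma 4, the reader waits for at most $10T$. Its first move takes at most $3T$. Every later move is of one of three kinds.

*1) Moves between different blocks.* The reader advances along the list, so these moves correspond to stretches of the cycle that share no step. By the triangle inequality, a move is no longer than the outer steps in its stretch plus the diameters of the blocks at the ends of those steps. Each block cuts at most eight steps. By Lemmas 11 and 12, these moves have expected total length $O(T)$.

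*2) Moves inside a block of side $h$.* There are at most $N$ of them, so their total length is at most $\sqrt2Nh=O(T)$.

*3) Moves inside a block of side greater than $h$.* The last such move in a block $Q$ has length at most $\sqrt2\,\ell(Q)$. By Lemma 11, the last moves total $O(T)$.

During every earlier move inside $Q$, the reader is in $Q$ and the target of the last move is still asleep. The block has level $j_k$ for some large cluster $k$, and it contains a point within $30r_k$ of $x_k$. Hence $\operatorname{diam}Q\le\sqrt2\,r_k/8\le r_k/4$ and $Q\subseteq B(x_k,31r_k)$. Lemma 9, with $x_Q=x_k$, bounds the total duration of these moves by $O(T)$.

Thus step 4 wakes all of $S$ in expected time at most $C_0T$, for an absolute constant $C_0$. Set $C_1=4C_0$. By Markov's inequality and Lemma 6, a phase with $T>\mathrm{OPT}$ wakes all remaining nodes with probability at least $3/4$.

Every phase, whatever its budget, lasts at most $(20+C_1+3)T$. Lemma 5 with $T^*=\mathrm{OPT}$ now bounds the expected delay by $6(C_1+23)\,\mathrm{OPT}$. ■
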